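\documentclass[11pt,fleqn]{article}

\usepackage{palatino,geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eq}[1]{equation(\ref{#1})}
\newcommand{\thref}[1]{theorem(\ref{#1})}
\newcommand{\lemref}[1]{lemma(\ref{#1})}
\newcommand{\propref}[1]{proposition(\ref{#1})}
\newcommand{\secref}[1]{section(\ref{#1})}
\newcommand{\figref}[1]{figure(\ref{#1})}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\fwd}{\mathrm{fwd}}

\title{The Exploration Time of Smoothed Q-learning\\ in Deterministic Shortest Path Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Smoothed Q-learning gives some weight to the non-greedy actions in the Q-learning target, with the aim of wasting less time in unhelpful states. We determine how this weight affects the time needed to first reach a goal. The setting is deterministic and undiscounted, with $n$ states, polynomially many actions, zero initial values, a constant learning rate and $\epsilon$-greedy behaviour. Fix $\epsilon\in(0,1/2]$ and consider problems that an $\epsilon$-greedy agent who knows the map can solve at polynomial cost. For the clipped max with constant weight $\delta\le 1/2$, the worst-case expected time is $\exp(\Theta(|\delta-\epsilon|n))$, up to polynomial factors. Smoothing can therefore improve exponentially on Q-learning, but it is efficient only within $O(\log n/n)$ of the on-policy choice $\delta=\epsilon$. Every fixed schedule that sends the weight to zero needs exponential time on some such problems. For $\epsilon=1/n$ and unit costs, where Q-learning is always polynomial, a fixed $\delta\in(0,1/2]$ has worst-case time $(1-\delta)^{-(1+o(1))n}$.
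\end{abstract}

\section{Q-learning and Exploration}

We consider an agent searching for a goal in a deterministic, undiscounted Markov Decision Process with at most $n$ non-goal states and $m$ state-action pairs. Action $a$ in state $s$ leads to state $f(s,a)$ at cost $c(s,a)\ge 1$, and the goal is reachable from every state. Costs are negative rewards, so the usual max becomes a min. Q-learning \cite{sutton} starts from $Q_0=0$ and uses the update
\begin{equation}
Q_{t+1}(s_t,a_t)=(1-\alpha)Q_t(s_t,a_t)+\alpha\Big(c(s_t,a_t)+\min_a Q_t(s_{t+1},a)\Big)
\label{eq:ql}
\end{equation}
where $\alpha\in(0,1]$ and the goal has value zero.

For an action $b$ and $p\in[0,1/2]$, let $\pi^p_b$ be the distribution that gives $b$ mass $1-p$ and shares mass $p$ equally amongst the other actions of the state. A lone action has mass 1. The agent is $\epsilon$-greedy: it picks $b$ to minimise $Q_t(s_t,\cdot)$ and draws $a_t\sim\pi^\epsilon_b$. The move is \emph{greedy} if $a_t=b$ and \emph{exploratory} otherwise. Ties may be broken by any rule, possibly random, that uses only what the agent has observed. The \emph{exploration time} $T$ is the number of steps taken to first reach the goal.

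Zero is an optimistic initial value, and this optimism draws the agent towards untried actions. Koenig and Simmons \cite{ks} showed that $T=O(mn)$ for unit costs, $\alpha=1$ and $\epsilon=0$. The familiar exponential lower bounds \cite{whitehead,osband} concern agents without such guidance. Superpolynomial lower bounds are also known for some other update rules, such as node counting \cite{ksz}. More recent analyses bound the error of Q-learning using hitting times of the behaviour policy \cite{peng}, or its regret under smoothed exploration \cite{singh}. They leave the target of Q-learning unchanged.

In \cite{barber} Barber proposes to replace the greedy value in the target by an average, since overestimated rewards can keep the agent in unhelpful states. He sketches a proof that, with discounting, the method converges when the smoothing vanishes and every pair is explored sufficiently often. He also remarks on its resemblance to SARSA. This leaves open how much exploration time smoothing can save, and how much smoothing is safe.

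We answer both questions in the setting above for Barber's clipped max, with upper and lower bounds that match up to a constant in the exponent and polynomial factors. The efficient choice is the one in which the target policy equals the behaviour policy, known as Expected SARSA \cite{john,seijen}. Its convergence is well understood \cite{littman,seijen}, and its advantage over Q-learning near a cliff is a textbook example \cite{sutton}. Our lower bound for too little smoothing is a quantitative form of that example. The main technical contribution is the lower bound for too much smoothing, for which we know of no earlier counterpart.

\section{Smoothed Q-learning and its Exploration Time}

In terms of costs, the smoothed update of \cite{barber} is
\begin{equation}
Q_{t+1}(s_t,a_t)=(1-\alpha)Q_t(s_t,a_t)+\alpha\Big(c(s_t,a_t)+\sum_a q_t(a|s_{t+1})Q_t(s_{t+1},a)\Big)
\label{eq:sql}
\end{equation}
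The \emph{clipped max} with weight $\delta$ takes $q_t=\pi^\delta_b$, where $b$ minimises $Q_t(s_{t+1},\cdot)$. The case $\delta=0$ is Q-learning and the case $\delta=\epsilon$ is Expected SARSA.

Exploratory moves alone can make a problem exponentially slow, so we need a benchmark that allows for them. Consider an agent who knows $f$ and $c$, but whose chosen action $b$ is always replaced by a draw from $\pi^p_b$. Let $Q^p(s,a)$ be its least expected total cost when the first move is $(s,a)$, and define
\begin{equation}
h_p=\max_{s,a}Q^p(s,a)
\end{equation}
We call a problem with at most $n$ states \emph{easy} if $m\le n^{10}$ and $h_\epsilon\le n^{10}$. The exponent 10 is simply large enough for our examples, and any larger constant gives the same results.

\begin{theorem}\label{th:main}
Fix $\alpha\in(0,1]$ and $\epsilon\in(0,1/2]$. There are constants $c_1,C>0$ such that, for all large $n$ and all $\delta\in[0,1/2]$, the clipped max with weight $\delta$ satisfies
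\begin{equation}
n^{-C}e^{c_1|\delta-\epsilon|n}\;\le\;\sup_{\text{easy problems}}\E[T]\;\le\; n^{C}e^{C|\delta-\epsilon|n}
\end{equation}
For $\delta>\epsilon$ the lower bound holds with unit costs. For $\delta=\epsilon$ the expected total cost of reaching the goal is at most $2mh_\epsilon/\alpha$ on every problem.
\end{theorem}

The worst-case time on easy problems is thus polynomial if and only if $|\delta-\epsilon|=O(\log n/n)$. We describe the hard problems in \secref{sec:demo} and give the proofs in the appendix.

\subsection{Smoothing Choices}

\paragraph{Constant smoothing.}
When $\delta\ge\epsilon$ we can also find the exact exponent of the worst case over unit-cost problems, easy or not.

\begin{theorem}\label{th:exact}
Fix $\alpha\in(0,1]$. Uniformly over $1/n\le\epsilon\le\delta\le 1/2$, the clipped max with weight $\delta$ satisfies
\begin{equation}
\log\sup\E[T]=(1+o(1))\,n\log\frac{1}{1-\delta}+O(\log n)
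\end{equation}
where the supremum is over unit-cost problems with at most $n$ states and $m\le n^{10}$. In contrast, Q-learning with $\epsilon=1/n$ has $\E[T]=O(mn^2/\alpha)$ on every unit-cost problem.
\end{theorem}

The exponent does not involve $\epsilon$. To leading order, giving the wrong actions weight $\delta$ in the target is as harmful in the worst case as actually taking them with probability $\delta$.

\paragraph{Vanishing smoothing and softmax.}
The convergence argument in \cite{barber} asks that the smoothing vanish. With a fixed exploration rate, as in the experiment of \cite{barber}, no schedule of this kind is efficient.

\begin{theorem}\label{th:vanish}
Fix $\alpha\in(0,1]$, $\epsilon\in(0,1/2]$ and a smoothing rule of either of the following kinds, with a schedule that does not depend on $n$:
\begin{itemize}
\item $q_t$ gives mass at least $1-\delta_t$ to a minimising action, for a deterministic sequence $\delta_t\to0$;
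\item $q_t(a|s)\propto e^{-\beta_tQ_t(s,a)}$, with $\inf_t\beta_t>0$.
\end{itemize}
There is $c_1>0$ such that, for all large $n$, some easy problem has $T\ge e^{c_1n}$ with probability at least $3/4$. This remains true if the target is discounted, and for any learning rates in $[0,1]$ that are at least $\alpha$ on the first update of each pair.
\end{theorem}

\section{Demonstration}\label{sec:demo}

There are two hard problems, one for each side of $\delta=\epsilon$. They share two components.

\paragraph{A corridor.}
Let $g=|\delta-\epsilon|>0$ and define
\begin{equation}
B=\lceil 1/g\rceil,\qquad K=\lceil 3/\epsilon\rceil,\qquad \theta=\frac{g}{4K^2}
\end{equation}
A corridor state $x$ has one forward action, leading to $x+1$, and $B$ backward actions, leading to $x-k_1,\ldots,x-k_B$. All have unit cost. If $\bar k$ is the mean of the $k_i$, the mean displacement under $\pi^p_\fwd$ is
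\begin{equation}
\mu(p)=1-p-p\bar k=1-p/p_0,\qquad p_0=1/(1+\bar k)
\end{equation}
We place $p_0$ in the middle third of the interval between $\delta$ and $\epsilon$. Over this third, $1/p_0$ ranges over an interval of length at least $4g/3\ge1/B$. We may therefore take $\bar k$ to be a multiple of $1/B$, with each $k_i\in\{\lfloor\bar k\rfloor,\lceil\bar k\rceil\}$. Since $\epsilon/3\le p_0\le1/2$, we have $1\le k_i\le K$ and
\begin{equation}
\mu(\min(\delta,\epsilon))\ge g/2,\qquad \mu(\max(\delta,\epsilon))\le -g/2
\label{eq:drift}
\end{equation}
The target and the behaviour thus disagree about the direction in which the corridor carries the agent. Using $e^y\le1+y+y^2$ for $|y|\le1$, any random variable $X$ satisfies
\begin{equation}
|X|\le K,\quad \E[X]\le-g/2\qquad\Longrightarrow\qquad \E\big[e^{\theta X}\big]\le 1-\theta g/4
\label{eq:mgf}
\end{equation}

\paragraph{A gate.}
A gate of size $M$ is a state with $8M$ unit-cost actions. One leads to the goal and the others lead to the start. Until the agent takes the exit, it behaves exactly as it would if all $8M$ actions led to the start, and in $M$ visits it tries at most $M$ of them. By averaging, we can label the exit so that it is found in the first $M$ visits with probability at most $1/8$. We always use such a labelling.

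\paragraph{Too little smoothing: the toll problem.}
Let $\delta<\epsilon$. The corridor has states $1,\ldots,2\ell-1$ and the start is $\ell$. Position $2\ell$ is the goal, and any step to a position below 1 leads to a state $u_1$. Each of $u_1,\ldots,u_\ell$ has $\ell$ parallel \emph{toll} actions of cost $W$ leading to the next $u_i$, and one unit-cost action leading to the start. The state $u_{\ell+1}$ is a gate of size $\ell^2$. There are $3\ell$ states in all.

The corridor almost always carries the agent to $u_1$, so an informed agent pays the tolls. According to the learner's target, however, the corridor leads cheaply to the goal. Once the learner has seen the tolls it keeps returning to the start.

\paragraph{Too much smoothing: the hub problem.}
All costs are 1, see \figref{fig:hub}. There are \emph{ordinary} states $0,\ldots,J\ell-1$, with $\ell\ge2$. The start is 0, whose only action leads to 1. Every other ordinary state has a forward action and $B$ backward actions, each leading to a smaller ordinary state. The forward action of $x$ leads to $x+1$, except that the forward action of $j\ell-1$ leads to a \emph{hub} $H_j$. For $j<J$ this hub has
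\begin{itemize}
\item one forward action, leading to $j\ell$;
\item $M$ \emph{resets}, leading to 0;
\item $8nM$ actions leading to $j\ell-1$, which make accidental resets rare.
\end{itemize}
The last hub $H_J$ is a gate of size $M$, and we also call its wrong actions resets. There are $J(\ell+1)$ states. For \thref{th:main} the backward actions are those of the corridor, truncated at 0. For \thref{th:exact} there is a single backward action, leading to 0, as in the reset state space of \cite{ks}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,x=1.4cm,
 st/.style={circle,draw,minimum size=9mm,inner sep=0pt},
 hub/.style={rectangle,draw,minimum size=8mm}]
\node[st] (s0) at (0,0) {$0$};
\node (d1) at (1,0) {$\cdots$};
\node[st] (s1) at (2,0) {$\ell{-}1$};
\node[hub] (h1) at (3.5,0) {$H_1$};
\node[st] (s2) at (4.7,0) {$\ell$};
\node (d2) at (5.7,0) {$\cdots$};
\node[hub] (hJ) at (6.8,0) {$H_J$};
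\node (g) at (8,0) {goal};
\draw[->] (s0)--(d1); \draw[->] (d1)--(s1); \draw[->] (s1)--(h1);
\draw[->] (h1)--(s2); \draw[->] (s2)--(d2); \draw[->] (d2)--(hJ);
\draw[->] (hJ)--(g);
\draw[->,very thick] (h1) to[bend right=35] node[above]{$M$} (s0);
\draw[->,very thick] (h1) to[bend left=35] node[below]{$8nM$} (s1);
\draw[->,very thick] (hJ) to[bend left=32] node[below]{$8M-1$} (s0);
\end{tikzpicture}
\caption{The hub problem. A thick arrow stands for the stated number of parallel actions. The backward actions of the ordinary states are not drawn.\label{fig:hub}}
\end{figure}

Here the fixed point of the smoothed update is exponentially large. This does not by itself make exploration slow, since the agent might reach the goal long before its values converge. The hubs prevent that. When the value of the start rises, the stored values of a hub's resets become out of date and look cheap, so the agent retries all $M$ of them. Each retry sends it through the earlier states again, which raises the value of the start further and forces retries at the earlier hubs. We show that each hub multiplies the total rise by a factor greater than one. The largest value grows by at most 1 per step, so the time taken is exponential in $J$.

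\section{Conclusion}

On easy deterministic shortest path problems with a fixed exploration rate, the clipped max removes the exponential worst case of $\epsilon$-greedy Q-learning exactly when its weight is within $O(\log n/n)$ of that rate. Fixed schedules that send the weight to zero lose this benefit.

These results concern the first passage to the goal and do not conflict with asymptotic convergence. The examples are asymptotic and use polynomially many actions. The lower bound for too much smoothing assumes a constant weight, no discounting and $\epsilon>0$. Its extension to purely greedy behaviour, or to a bounded number of actions, remains open.

\appendix

\section{Upper Bounds}\label{sec:upper}

We use two standard results.
\begin{itemize}
\item Consider a finite stochastic shortest path problem. Suppose that some stationary policy terminates with probability 1 from every state, and that every stationary policy without this property has infinite cost from some state. Then the optimal cost solves Bellman's equation and is attained by a terminating stationary policy \cite{bt}.
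\item Let $P$ be the transition matrix on the $n'$ transient states of an absorbing Markov chain. Then $\det(I-P)$ and the entries of $\mathrm{adj}(I-P)$ are polynomials with non-negative coefficients in the off-diagonal and absorption probabilities, homogeneous of degrees $n'$ and $n'-1$ respectively. This is the all minors matrix tree theorem \cite{chaiken}.
\end{itemize}

\begin{lemma}\label{lem:compare}
Let $\delta\ge\epsilon/2$ and $g=|\delta-\epsilon|$. Choose an action $b(s)$ in each state, and consider the chain that draws its actions from $\pi^p_{b(s)}$ and stops at the goal or on using a pair from a given set. Suppose that it stops almost surely from every state. Then its expected total costs for $p=\delta$ and $p=\epsilon$ differ by a factor of at most $e^{4gn/\epsilon}$. The same holds for its expected number of steps.
\end{lemma}

\begin{proof}
The probability of each action changes by a factor of at most $e^\zeta$, where $\zeta=|\log(\delta/\epsilon)|\le2g/\epsilon$. The same is then true of each transition probability and of the mean one-step cost $\bar c(s)$. The vector of expected total costs is $\mathrm{adj}(I-P)\bar c/\det(I-P)$, whose entries change by a factor of at most $e^{2\zeta n}$.
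\end{proof}

For a state with $A\ge2$ actions define
\begin{equation}
V^pQ(s)=\min_b\sum_a\pi^p_b(a)Q(s,a)=\Big(1-\frac{pA}{A-1}\Big)\min_aQ(s,a)+\frac{p}{A-1}\sum_aQ(s,a)
\end{equation}
For a state with one action $V^pQ(s)$ is its only entry, and at the goal it is zero. For $p\le1/2$ this quantity is non-decreasing in $Q$ and in $p$. The clipped max target is
\begin{equation}
F_\delta Q(s,a)=c(s,a)+V^\delta Q(f(s,a))
\end{equation}
and $Q^p=F_pQ^p$. Induction on $t$, using the monotonicity of $F_\delta$, gives
\begin{equation}
0\le Q_t\le Q_{t+1}\le F_\delta Q_t\le Q^p\qquad\text{for all }p\in[\delta,1/2]
\label{eq:mono}
\end{equation}
As in \cite{ks}, we measure progress by $\Phi_t=\sum_{s,a}Q_t(s,a)$. This is non-decreasing and is at most $mh_p$ for $p\ge\delta$.

\paragraph{The case $\delta\ge\epsilon$.}
Let $v_t=V^\delta Q_t(s_t)$. One entry changes at each step, so $v_{t+1}\le V^\delta Q_t(s_{t+1})+\Phi_{t+1}-\Phi_t$. The update then gives
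\begin{equation}
c(s_t,a_t)+v_{t+1}-Q_t(s_t,a_t)\le(1+1/\alpha)(\Phi_{t+1}-\Phi_t)
\end{equation}
Given the past, $Q_t(s_t,a_t)$ has mean $V^\epsilon Q_t(s_t)\le v_t$. We sum over $t<\min(T,N)$, take expectations, use $v_0=0$ and $v_t\ge0$, and let $N\to\infty$. This yields
\begin{equation}
\E[T]\le\E\sum_{t<T}c(s_t,a_t)\le\frac{2mh_\delta}{\alpha}\le\frac{2mh_\epsilon}{\alpha}e^{4gn/\epsilon}
\label{eq:upper:over}
\end{equation}
where the last step applies \lemref{lem:compare} to an optimal stationary policy for $p=\epsilon$. For unit costs, aiming along a shortest path reaches the goal in each block of $n$ steps with probability at least $(1-\delta)^n$. Hence $h_\delta\le1+n(1-\delta)^{-n}$, which gives the upper bound in \thref{th:exact}.

\paragraph{The case $\delta<\epsilon$.}
Divide time into phases. A phase ends at the goal, or as soon as $\Phi$ has grown by at least $\alpha/4$ during it. There are at most $1+4mh_p/\alpha$ phases, for any $p\in[\delta,1/2]$.

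Let $\bar Q$ be the table at the start of a phase and $\bar V=V^\delta\bar Q$. Call a pair \emph{open} if $F_\delta\bar Q-\bar Q\ge1/4$ there. Using an open pair ends the phase. Every other pair satisfies
\begin{equation}
\bar Q(s,a)\ge\bar V(f(s,a))+3/4
\label{eq:closed}
\end{equation}
Call $b$ \emph{eligible} at $s$ if $\bar Q(s,b)\le\min_a\bar Q(s,a)+1/4$. During the phase $\bar Q\le Q_t\le\bar Q+1/4$, so the minimising action is always eligible.

By \eq{eq:closed}, a greedy move that does not end the phase lowers $\min_a\bar Q(s_t,a)$ by at least $1/2$. Consecutive moves of this kind cannot revisit a state, so $n$ consecutive greedy moves end the phase. The expected length of a phase is therefore at most
\begin{equation}
n(1-\epsilon)^{-n}
\label{eq:crude}
\end{equation}
For $\delta=0$, unit costs and $\epsilon=1/n$ we have $h_0\le n+1$, and this proves the last claim of \thref{th:exact}. For $\delta<\epsilon/2$, \eq{eq:crude} is at most $ne^{2\epsilon n}\le ne^{4gn}$.

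Now let $\delta\ge\epsilon/2$. Choose any eligible action $b(s)$ in each state, and stop the resulting chain at the goal or on using an open pair. Let $Y=\bar V+3/4$ before stopping and $Y=0$ afterwards. For $p=\delta$, \eq{eq:closed} shows that the mean of $Y$ after one step from $s$ is at most
\begin{equation}
\sum_a\pi^\delta_{b(s)}(a)\bar Q(s,a)\le\bar V(s)+1/4=Y(s)-1/2
\end{equation}
The chain therefore stops within $2(h_\epsilon+3/4)\le4h_\epsilon$ expected steps. By \lemref{lem:compare}, for $p=\epsilon$ it stops within $4h_\epsilon e^{4gn/\epsilon}$ expected steps. Every stationary choice of eligible actions terminates, so by \cite{bt}, applied with cost $-1$ per step, the same bound holds for history-dependent choices. It thus bounds the expected length of the phase.

For all $\delta<\epsilon$ we conclude that
\begin{equation}
\E[T]\le\frac{20\,n\,m\,h_\epsilon^2}{\alpha}\,e^{4gn/\epsilon}
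\end{equation}
Together with \eq{eq:upper:over}, this proves the upper bounds in \thref{th:main}.

\section{Too Little Smoothing}\label{sec:under}

The lower bound of \thref{th:main} is trivial when $g=O(\log n/n)$, by increasing $C$. In proving it, here and in \secref{sec:over}, we therefore assume $g\ge C_0\log n/n$ for a large constant $C_0=C_0(\epsilon,\alpha)$.

Let $\delta<\epsilon$ and let $\xi\ge0$ be a constant. Take the toll problem with
\begin{equation}
\ell=\lfloor n/3\rfloor,\qquad W=\left\lceil\frac{8(1+\xi)\ell}{g\alpha}\right\rceil
\end{equation}
Our assumption on $g$ gives $e^{\theta\ell}\ge8\ell/\alpha$. We allow any smoothing rule that satisfies
\begin{equation}
\sum_aq_t(a|x)Q_t(x,a)\le V^\delta Q_t(x)+\xi\qquad\text{at corridor states }x
\label{eq:under}
\end{equation}
The clipped max does so with $\xi=0$.

\paragraph{The problem is easy.}
We have $m=O(n^2)$. Whichever action is aimed at, the mean displacement in the corridor is at most $\mu(\epsilon)\le-g/2$, so the corridor is left within $2(2\ell+K)/g$ expected steps. From $u_1$, an agent who aims at the tolls and the exit reaches the goal without returning to the start with probability $(1-\epsilon/\ell)^\ell(1-\epsilon)\ge1/4$. Hence $h_\epsilon=O(\ell/g+\ell W)=O(n^3)$.

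\paragraph{Returning to the start always looks cheap.}
For integers $x\le2\ell$ and for $1\le i\le\ell+1$ define
\begin{equation}
U(x)=\frac{2(1+\xi)}{g}(2\ell-x)+4\ell We^{-\theta x},\qquad U(u_i)=U(\ell)+1+(\ell+1-i)W
\end{equation}
Since $e^{-\theta\ell}\le1/2$, we have $U(u_1)\le U(x)$ for all $x\le0$. We claim that at all times
\begin{equation}
Q_t(s,a)\le c(s,a)+U(f(s,a))
\label{eq:super}
\end{equation}
This holds at $t=0$. For the inductive step it suffices to show that the smoothed value of each state $s$ is at most $U(s)$. At the goal this is clear. At $u_i$ every entry is at most $U(u_i)$. At a corridor state $x$, let $X$ be the displacement under $\pi^\delta_\fwd$. By \eq{eq:under} the smoothed value is at most $\xi+1+\E[U(x+X)]$. This is at most $U(x)$, because $\E[X]\ge g/2$ and, by \eq{eq:mgf} applied to $-X$, $\E[e^{-\theta X}]\le1$.

Each action that leads from $u_i$ to the start therefore has value at most
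\begin{equation}
1+U(\ell)\le1+\alpha W/4+\alpha W/2<\alpha W
\end{equation}
A toll that has been tried has value at least $\alpha W$ from then on. It can be taken again only by an exploratory move.

\paragraph{The goal is rarely reached.}
By \eq{eq:mgf}, $e^{\theta x}$ is a supermartingale along the agent's path in the corridor. Each entry to the corridor thus reaches position $2\ell$ with probability at most $e^{-\theta\ell}$. Each entry to $u_1$ reaches the gate using only previously tried tolls with probability at most $\epsilon^\ell\le e^{-\theta\ell}$. Every other visit to the gate uses up one of the $\ell^2$ untried tolls, and the exit is found in the first $\ell^2$ visits with probability at most $1/8$. Hence
\begin{equation}
\Pr(T\le t)\le 1/8+2te^{-\theta\ell}
\end{equation}
so that $T\ge e^{\theta\ell}/16$ with probability at least $3/4$. This proves the lower bound of \thref{th:main} for $\delta<\epsilon$.

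\begin{proof}[Proof of \thref{th:vanish}]
Build the toll problem with $\delta=\epsilon/2$, so that $g$, $B$ and $\theta$ are constants. It remains to check \eq{eq:under}.

For the softmax with $\beta_t\ge\beta>0$, the smoothed value exceeds the minimum by at most $B\max_{y\ge0}ye^{-\beta y}$, and we take $\xi=B/\beta$.

For a vanishing schedule, choose $t_0$ with $\delta_t\le\delta/B$ for all $t\ge t_0$. Write $d$ for the range of $Q_t(x,\cdot)$. The smoothed value exceeds the minimum by at most $\delta_td$, whereas $V^\delta Q_t(x)$ exceeds it by at least $\delta d/B$. This gives \eq{eq:under} for $t\ge t_0$. For large $n$ we have $\ell>Kt_0$, so no toll is paid before time $t_0$ and all entries are then at most $t_0$. We take $\xi=t_0$.

Discounting only lowers the targets, and \eq{eq:super} holds for any learning rates in $[0,1]$. A toll's target is always at least $W$, so its value stays at least $\alpha W$ after the first update. The argument is otherwise unchanged.
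\end{proof}

\section{Too Much Smoothing}\label{sec:over}

Consider a hub problem with $J(\ell+1)\le n$ and $B\le n$. For $z\in(1,2]$ write $\kappa=z^\ell$ and define
\begin{equation}
\phi(0)=0,\qquad\phi(x)=z^x\quad(x\ge1),\qquad\phi(H_j)=\kappa^j
\end{equation}

\begin{proposition}\label{prop:hub}
Let $0<\epsilon\le1/2$ and $0\le\delta\le1/2$. Suppose that, for some $\sigma\in(0,1)$, every ordinary state $x\ge1$ satisfies
\begin{equation}
\sum_a\pi^\delta_\fwd(a)\,\phi(f(x,a))\le(1-\sigma)\phi(x)
\label{eq:contract}
\end{equation}
Let the integer $r\ge1$ and the real $\lambda\ge1$ satisfy $4\lambda^{r+1}\le\kappa^r$. Then, for a suitable
\begin{equation}
M=O\!\left(\frac{\lambda^rn^4B}{\alpha\epsilon\sigma}\right)
\end{equation}
the clipped max with weight $\delta$ has $T\ge\lambda^J/8$ with probability at least $3/4$.
\end{proposition}

We write $V_t=V^\delta Q_t$ and $\lQ_t(s)=\min_aQ_t(s,a)$, and call $L_t=V_t(0)$ the \emph{level}. By \eq{eq:mono} these are all non-decreasing in $t$, and
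\begin{equation}
\text{every reset has value at most }1+L_t\text{ at time }t
\label{eq:reset}
\end{equation}
Since costs are 1, every entry of $Q_t$ is at most $t$. Also $\lambda^J\le\kappa^J\le2^n$, and we consider only times $t\le\min(T,2^n)$ throughout.

A \emph{$j$-run} is a piece of the trajectory that starts at 0 and ends on first arriving at $H_j$. It takes the forward action of every ordinary state below $j\ell$ and of every hub $H_i$ with $i<j$. When we count runs, they are disjoint in time. Define
\begin{align}
R&=\lceil(n+3)/\alpha\rceil, & N_1&=\lceil4nB/\epsilon\rceil, & N_2&=R(N_1+1),\nonumber\\
N_3&=(2\lceil3n/\sigma\rceil+1)N_2, & N_4&=(\lceil2\lambda^r\rceil+1)(2n+6), & M&=N_3N_4+1
\end{align}
The choice of $R$ ensures that, for $0\le w\le2^n$, an entry updated $R$ times with targets at least $1+w$ has value at least
\begin{equation}
(1+w)\big(1-(1-\alpha)^R\big)\ge w+3/4
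\label{eq:R}
\end{equation}

\subsection{The Random Moves}

Let $A=(8n+1)M+1$ be the number of actions at a hub other than the gate.

\begin{lemma}\label{lem:good}
With probability at least $7/8$ the following hold up to time $2^n$.
\begin{enumerate}
\item[(a)] Any $N_1$ consecutive moves from an ordinary state include every action of that state.
\item[(b)] For $i<J$, any time interval with $N_1$ exploratory forward moves from $H_i$ contains at least $A$ greedy moves from $H_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
At an ordinary state each action has conditional probability at least $\epsilon/B$. For a given state, action and first move, (a) therefore fails with probability at most $e^{-4n}$.

For (b), list the moves from $H_i$ that are either greedy or exploratory and forward. At each visit these two kinds have probabilities $1-\epsilon$ and at most $\epsilon/(A-1)$. Each item of the list is thus of the second kind with conditional probability at most $1/A$. If (b) fails, some stretch of at most $A+N_1$ consecutive items has $N_1$ of the second kind. Since $24\le N_1\le A$, for a given first item this has probability at most
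\begin{equation}
\binom{A+N_1}{N_1}A^{-N_1}\le(2e/N_1)^{N_1}\le e^{-4n}
\end{equation}
The total probability of failure is at most $n(n+2)2^ne^{-4n}\le1/8$.
\end{proof}

From now on we assume (a) and (b). The next three lemmas are deterministic.

\subsection{Propagating the Level}

The first lemma says that a hub can be brought up to date by a number of runs that does not depend on how many actions it has.

\begin{lemma}\label{lem:sweep}
Suppose that $[t,t']$ contains $N_2$ $j$-runs. Then
\begin{align}
Q_{t'}(x,a)&\ge V_t(f(x,a))+3/4 &&\text{for ordinary }x<j\ell\text{ and all }a\label{eq:sweep:ord}\\
\lQ_{t'}(H_i)&\ge\min_aV_t(f(H_i,a)) &&\text{for }i<j\label{eq:sweep:hub}
\end{align}
\end{lemma}

\begin{proof}
By (a), each pair $(x,a)$ is updated at least $R$ times, and \eq{eq:R} gives the first claim.

Let $w$ be the right side of \eq{eq:sweep:hub} and suppose that $\lQ_{t'}(H_i)<w$. Then $\lQ(H_i)<w$ throughout the interval. The forward action of $H_i$ is taken at least $R+RN_1$ times. After the first $R$ of these its value exceeds $w$, so the others are exploratory. By (b) the interval contains at least $RA$ greedy moves from $H_i$, and each updates an entry that is below $w$. By \eq{eq:R} an entry can receive at most $R$ such updates, after which it exceeds $w$. All $A$ entries therefore exceed $w$ at time $t'$, a contradiction.
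\end{proof}

Define $\Delta_j=\lambda^j/8$ for $j\ge0$.

\begin{lemma}\label{lem:period}
Suppose that $V_t(H_j)\ge L_t-\Delta_j$ and that $[t,t']$ contains $N_3$ $j$-runs. Then
\begin{equation}
L_{t'}\ge L_t+1/2,\qquad\lQ_{t'}(H_i)\ge L_t-\Delta_j\kappa^{i-j}\quad\text{for }1\le i<j
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=\Delta_j\kappa^{-j}$, which lies in $[2^{-n-3},1/8]$. For $D\ge\eta$ consider the statement
\begin{equation}
V(s)\ge L_t-D\phi(s)\qquad\text{for }s\in\{0,\ldots,j\ell-1,H_1,\ldots,H_j\}
\label{eq:profile}
\end{equation}
From time $t$ onwards this holds at $s=0$ and at $s=H_j$, for every $D\ge\eta$. At time $t$ it holds at all the listed states with $D=2^n$, since $L_t\le2^n$.

Suppose that \eq{eq:profile} holds at some time. After $N_2$ further runs, \eq{eq:sweep:ord} gives $Q(x,a)\ge L_t-D\phi(f(x,a))$ for $1\le x<j\ell$. The smallest of these bounds belongs to the forward action. The monotonicity of $V^\delta$ and \eq{eq:contract} then give
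\begin{equation}
V(x)\ge L_t-(1-\sigma)D\phi(x)
\end{equation}
For $i<j$, the actions of $H_i$ lead to the ordinary states $0$, $i\ell-1$ and $i\ell$, where $\phi\le\kappa^i$. After another $N_2$ runs, \eq{eq:sweep:hub} gives
\begin{equation}
V(H_i)\ge\lQ(H_i)\ge L_t-(1-\sigma)D\kappa^i
\end{equation}
Thus $2N_2$ runs replace $D$ by $\max(\eta,(1-\sigma)D)$, and the new bound holds for $\lQ(H_i)$ as well.

After $\lceil3n/\sigma\rceil$ repetitions we have $D=\eta$, which proves the second claim. At that point $V(1)\ge L_t-\eta z\ge L_t-1/4$. By \eq{eq:sweep:ord} at $x=0$, the remaining $N_2$ runs raise the level to at least $L_t+1/2$.
\end{proof}

\subsection{Induction over the Hubs}

The next lemma is the main step. The same number of runs suffices at every hub, whilst the rise in the level grows geometrically with $j$.

\begin{lemma}\label{lem:cascade}
Let $1\le j\le J$. If $[t,t']$ contains $M-1$ $j$-runs, then $L_{t'}\ge\lQ_t(H_j)+\Delta_j$.
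\end{lemma}

\begin{proof}
We use induction on $j$. Assume the lemma for all smaller indices (there are none when $j=1$), and suppose for a contradiction that
\begin{equation}
L_{t'}<\lQ_t(H_j)+\Delta_j
\label{eq:contra}
\end{equation}
Cut the interval at times $t=t_0<t_1<\cdots<t_{N_4}=t'$ so that each piece contains $N_3$ $j$-runs, and write $\Lambda_k=L_{t_k}$. By \eq{eq:contra} and monotonicity, \lemref{lem:period} applies to every piece. With $d_i=\Delta_j\kappa^{i-j}$, it gives
\begin{equation}
\Lambda_{k+1}\ge\Lambda_k+1/2,\qquad\lQ_{t_{k+1}}(H_i)\ge\Lambda_k-d_i\quad(1\le i<j)
\label{eq:pieces}
\end{equation}
The assumption $4\lambda^{r+1}\le\kappa^r$ gives
\begin{equation}
d_i=\Delta_{i-1}\,\lambda\,(\lambda/\kappa)^{j-i}\le\Delta_{i-1}/4\qquad(1\le i\le j-r)
\label{eq:di}
\end{equation}
We claim that, for $0\le i\le\max(0,j-r)$,
\begin{equation}
\Lambda_{k'}-\Lambda_k\ge\max(3,\Delta_i/2)\qquad\text{whenever }k'-k\ge6+2i
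\label{eq:window}
\end{equation}
The bound 3 follows from \eq{eq:pieces}, and this also settles $i=0$. Let $i\ge1$, assume the claim for $i-1$, and let $k'-k\ge6+2i$. Removing one piece from each end of the window, we have
\begin{equation}
\Lambda_{k'-1}-\Lambda_{k+1}\ge\max(3,\Delta_{i-1}/2)\ge3/2+\Delta_{i-1}/4>1+d_i
\end{equation}
Applying \eq{eq:pieces} to the last piece of the window,
\begin{equation}
\lQ_{t_{k'}}(H_i)\ge\Lambda_{k'-1}-d_i>1+\Lambda_{k+1}
\end{equation}
By \eq{eq:reset}, every reset of $H_i$ had value at most $1+\Lambda_{k+1}$ at time $t_{k+1}$. All $M$ of them have therefore been taken during $[t_{k+1},t_{k'}]$. There is an $i$-run between any two such moves, so this interval contains $M-1$ $i$-runs. The lemma for index $i$, together with \eq{eq:pieces} for the first piece of the window, now gives
\begin{equation}
\Lambda_{k'}\ge\lQ_{t_{k+1}}(H_i)+\Delta_i\ge\Lambda_k-d_i+\Delta_i\ge\Lambda_k+\Delta_i/2
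\end{equation}
This proves \eq{eq:window}.

Take $i=\max(0,j-r)$, so that $\Delta_i\ge\lambda^{-r}\Delta_j$. Group the $N_4$ pieces into $\lceil2\lambda^r\rceil+1$ windows of $2n+6$ pieces each. By \eq{eq:window}, the first $\lceil2\lambda^r\rceil$ windows raise the level by at least $\Delta_j$ in total, and the last raises it by at least 3. Since $\lQ_t(H_j)\le1+L_t$ by \eq{eq:reset}, we obtain
\begin{equation}
L_{t'}\ge L_t+\Delta_j+3>\lQ_t(H_j)+\Delta_j
\end{equation}
which contradicts \eq{eq:contra}.
\end{proof}

\begin{proof}[Proof of \propref{prop:hub}]
With probability at least $3/4$, the conclusions of \lemref{lem:good} hold and the exit is not found in the first $M$ visits to the gate. On this event $M-1$ $J$-runs are completed before time $T$. If $T>2^n$ there is nothing to prove. Otherwise \lemref{lem:cascade}, applied to $[0,T]$, gives $T\ge L_T\ge\Delta_J=\lambda^J/8$.
\end{proof}

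\subsection{Choosing the Parameters}

In both applications the number of pairs is $m=O(n^2M)$.

\begin{proof}[Proof of the lower bound in \thref{th:main} for $\delta>\epsilon$]
Use the backward actions of the corridor. By \eq{eq:drift} and \eq{eq:mgf}, \eq{eq:contract} holds with $z=e^\theta$ and $\sigma=\theta g/4$. Truncating steps at 0 only helps, since $\phi(0)=0$. Take
\begin{equation}
\ell=\lceil3/\theta\rceil,\qquad J=\lfloor n/(\ell+1)\rfloor\ge\theta n/5-1,\qquad r=1,\qquad\lambda=2
\end{equation}
Then $\kappa\ge e^3\ge4\lambda^2$, and \propref{prop:hub} gives $T\ge2^{\theta n/5}/16$ with probability at least $3/4$. Also $M=O(n^7)$, so $m=O(n^9)$.

It remains to bound $h_\epsilon$. Consider the agent who always aims at the forward action or the exit. Let $\tau_x$ be its expected time from the ordinary state $x$ to the ordinary state $x+1$, or to the gate if $x=J\ell-1$. Let $\tau'_x$ be its expected time from $x$ until it has taken the forward action of $x$. These are finite, and they are equal unless $x=j\ell-1$ with $j<J$. Write $\tau^*=\max_x\tau_x$ and $\rho=\epsilon\bar k/(1-\epsilon)$. By \eq{eq:drift}, $\rho\le1-g/2$. Conditioning on the first move gives $\tau_0=1$ and
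\begin{equation}
\tau'_x\le2+\rho\max_{\max(0,x-K)\le y<x}\tau_y\qquad(x\ge1)
\end{equation}
Induction along a block then gives
\begin{equation}
\tau'_{(j-1)\ell+y}\le4/g+\rho^{1+\lfloor y/K\rfloor}\tau^*\qquad(0\le y<\ell)
\end{equation}
Since $\rho^{\ell/K}\le e^{-g\ell/(2K)}\le1/16$, we have $\tau'_x\le4/g+\tau^*/16$ at $x=j\ell-1$. For such $x$, with $j<J$, conditioning on the move made at the hub gives
\begin{equation}
\tau_x=\tau'_x+1+\epsilon\Big(\tau_x+\frac{1}{8n+1}\sum_{y<x}\tau_y\Big)
\end{equation}
and hence $\tau_x\le2\tau'_x+2+\tau^*/8\le8/g+2+\tau^*/4$. Every other $x$ has $\tau_x\le2+\rho\tau^*$. Whichever kind of state attains the maximum, $\tau^*\le16/g$.

The gate is therefore reached from any state within $16n/g+1$ expected steps, and each visit to it succeeds with probability at least $1/2$. Hence $h_\epsilon=O(n/g)=O(n^2)$ and the problem is easy.
\end{proof}

\begin{proof}[Proof of the lower bound in \thref{th:exact}]
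We may assume that $n\log\frac1{1-\delta}\ge\log n$, since otherwise the bound is trivial. Give each ordinary state $x\ge1$ one backward action, leading to 0. Then \eq{eq:contract} holds with $\sigma=1/n$ and $z=(1-1/n)/(1-\delta)$, and
\begin{equation}
n\log z\ge n\log\frac1{1-\delta}-2\ge\log n-2
\end{equation}
In particular $1<z\le2$ for large $n$. Take
\begin{equation}
r=\big\lceil\sqrt{\log n}\,\big\rceil,\qquad\ell=\lceil r/\log z\rceil,\qquad J=\lfloor n/(\ell+1)\rfloor,\qquad\lambda=\kappa^{1-2/r}
\end{equation}
Then $e^r\le\kappa\le e^{r+1}$. For large $n$ it follows that $\lambda\ge1$ and $4\lambda^{r+1}\le4\kappa^{r-1}\le\kappa^r$. Also $\lambda^r\le e^{r(r+1)}=n^{1+o(1)}$. Since $\epsilon\ge1/n$, this gives $M\le n^{7+o(1)}$ and $m\le n^{10}$.

Finally $\ell\ge r\to\infty$ and $\ell=o(n)$, uniformly in $\delta$, so that $J\ell=(1-o(1))n$. By \propref{prop:hub}, with probability at least $3/4$,
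\begin{equation}
\log T\ge(1-2/r)J\ell\log z-\log8=(1-o(1))\,n\log\frac1{1-\delta}
\end{equation}
which proves the claim.
\end{proof}

\end{document}
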